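# The optimal cost of using approximate inverses in two-level methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider symmetric positive definite systems in two-by-two block form, with given approximations of the pivot block and of the Schur complement. Notay showed that the usual block factorization preconditioner may be unstable however small the relative condition numbers of these approximations are, and he bounded the instability by means of a third parameter ξ. We ask what can be achieved by *any* method that only multiplies by the blocks of the matrix and solves with the two approximations. When both condition numbers are at least 2 and the tolerance ε is at most 10⁻², we determine the worst-case cost up to absolute constants, for every ξ < 1. As ξ decreases, it passes from the sum of the square roots of the condition numbers to their product, and then acquires a logarithmic factor. For the five point Laplacian with worst-case approximations of fixed quality and no condition on ξ, the cost is asymptotic to an explicit multiple of ln h⁻¹ ln ε⁻¹, provided that ln ln ε⁻¹ = o(ln h⁻¹). Hence no arrangement of inner and outer iterations makes spectral equivalence alone sufficient for a mesh independent cost.

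**keywords:** iterative methods for linear systems, preconditioning, inner-outer iterations, lower bounds.

**AMS classification:** 65F08, 65F10, 65Y20.

## 1 Introduction

Two-level methods for a symmetric positive definite system

$$A\mathbf u=\mathbf b,\qquad A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\tag{1.1}$$

with $n_1$ fine and $n_2$ coarse unknowns, use symmetric positive definite approximations $P$ of $A_{11}$ and $S$ of $S_A=A_{22}-A_{21}A_{11}^{-1}A_{12}$. After scaling, one has in the sense of quadratic forms

$$P\le A_{11}\le\kappa_1P,\qquad S_A\le S\le\kappa_2S_A .\tag{1.2}$$

These approximations are usually assembled into the preconditioner

$$B=\begin{pmatrix}P&\\A_{21}&S\end{pmatrix}\begin{pmatrix}I&P^{-1}A_{12}\\&I\end{pmatrix}.\tag{1.3}$$

In the hierarchical basis, (1.2) is enough for an optimal method [2]. Analogous assumptions are also enough for saddle point systems [16]. In the nodal basis the situation is different: Notay [13] showed that the condition number $\kappa(B^{-1}A)$ may grow like $h^{-4}$ for the five point Laplacian, although $\kappa_1$ and $\kappa_2$ are bounded. He obtained a bound under the further assumption

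$$S_P:=A_{22}-A_{21}P^{-1}A_{12}\ \ge\ \xi S_A ,\tag{1.4}$$

where $\xi<1$ may be negative. For approximate inverses that meet a row-sum criterion, he established (1.4) with $\xi=0$ for M-matrices, and with $\xi=\frac12$ for linear elements on uniformly refined nonobtuse triangulations. The case $\xi=0$ also underlies reduction-based multigrid [11].

These results, like the necessary conditions in [14], concern particular preconditioners. The same is true in domain decomposition, where a logarithmic number of inner iterations is a known remedy for inexact subdomain solvers [4, 8]. But $P$ and $S$ can be combined in many other ways, for instance with variable or relaxed inner iterations [3, 7, 18], warm starts or recycling. One may therefore ask whether the instability belongs to formula (1.3) or to the data $P$ and $S$ themselves. More generally, what is the least cost at which (1.1) can be solved under (1.2) and (1.4)?

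We answer this question for methods built from products with the blocks of $A$, solves with $P$ at unit cost, and solves with $S$ at an integer cost $w\ge1$. Let

$$K=\min\Big(\kappa_2,\ 1+\frac{\kappa_1}{w^2}\Big),\qquad
\Phi=\begin{cases}(1+K\xi)^{-1/2}&\text{if }0\le\xi<1,\\ \ln\big(e+|\xi|/K\big)&\text{if }\xi\le0 .\end{cases}\tag{1.5}$$

For $\kappa_1,\kappa_2\ge2$ and $\varepsilon\le10^{-2}$, we prove that the worst-case cost of reducing the energy norm of the error by a factor $\varepsilon$ is, up to absolute constants,

$$\sqrt{\kappa_2}\,\big(w+\sqrt{\kappa_1}\,\Phi\big)\ln\varepsilon^{-1}.\tag{1.6}$$

For $\xi=0$, the polynomially accelerated method of [13] is thus of optimal order. For $\xi=\frac12$, the product $\sqrt{\kappa_2}\,(w+\sqrt{\kappa_1})$ given by its analysis can be lowered to the sum $\sqrt{\kappa_1}+w\sqrt{\kappa_2}$. Negative values of $\xi$ do not change the order of the cost down to $-K$, and beyond this threshold a logarithm is unavoidable. The optimal methods iterate on a linear combination of $S$ and $S_P$, in which the coefficient of $S_P$ is positive or negative according to the regime.

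The lower bounds hold even when $A$ is the five point Laplacian on a fine enough grid, the worst case being taken over $P$, $S$ and $\mathbf b$. For this matrix we also find the exact leading term of the cost when only (1.2) is assumed.

Optimality results for a single operator are classical [12]; see [6] for randomized algorithms. Products of two square roots are known as lower bounds in distributed optimization [17]. An additive upper bound for two-block minimization is given in [9], in terms of condition numbers relative to a block diagonal matrix, which degenerate in the nodal basis. To our knowledge, neither the dependence on $\xi$ nor the necessity of the logarithm for all methods was known.

Section 2 defines the cost and provides two lemmas. Approximate inverses that satisfy only (1.2) are treated in Section 3, and (1.6) is proved in Section 4. Section 5 discusses the consequences and the scope of these results.

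## 2 Two-level methods and their cost

### 2.1 Definitions

A *method* builds subspaces $U_1\subset\mathbb R^{n_1}$ and $U_2\subset\mathbb R^{n_2}$, both initially $\{0\}$. At each step it chooses $\alpha\in\mathbb R$ and $\mathbf v\in U_1\times U_2$. With $\mathbf r=\alpha\mathbf b-A\mathbf v$, it then performs either

- a *fine step*, of cost 1, which adjoins $P^{-1}\mathbf r_1$ to $U_1$; or
- a *coarse step*, of cost $w$, which adjoins $S^{-1}\mathbf r_2$ to $U_2$.

The choices may depend on the data in any way. This covers block diagonal, block triangular and block factorization preconditioners, with any nesting of linear or nonlinear Krylov iterations preconditioned by $P$ and $S$, and with unlimited reuse of earlier vectors.

Let $N(A,P,S,\mathbf b;\varepsilon)$ be the least cost after which $U_1\times U_2$ can contain a vector $\mathbf v$ with $\|\mathbf u-\mathbf v\|_A\le\varepsilon\|\mathbf u\|_A$. Our upper bounds on $N$ come from fixed schemes that require only the parameters in (1.2), (1.4) and $w$.

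We write

$$X=P^{-1}A_{11},\qquad R=S_A-S_P=A_{21}(P^{-1}-A_{11}^{-1})A_{12}\ge0,$$

so that (1.4) reads $R\le(1-\xi)S_A$. For $\kappa>1$ we set

$$g(\kappa)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ \ge\ \frac2{\sqrt\kappa}.$$

The Chebyshev polynomials satisfy $T_m\big(\frac{\kappa+1}{\kappa-1}\big)=\cosh(mg(\kappa))$. With a condition number at most $\kappa$, $k$ conjugate gradient iterations multiply the energy norm of the error by at most $2e^{-kg(\kappa)}$.

The *model matrix* is the five point Dirichlet Laplacian on the unit square, with diagonal entries 4 and $h^{-1}$ even. Its coarse nodes are those of the grid of mesh size $2h$. One has $A_{22}=4I$, $n_1-n_2=\frac12h^{-2}-1$ and $S_A\ge\lambda_{\min}(A)I\ge8h^2I$. By [15] (see [13, Section 2]), the eigenvalues of $A_{22}^{-1}S_A$ include

$$s_\nu=\frac{2\sin^2\nu\pi h}{1+\sin^2\nu\pi h},\qquad \nu=1,\dots,\tfrac1{2h}-1 .\tag{2.1}$$

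The numbers $\sqrt{s_\nu}$ divide $[0,1]$ into intervals of length at most $\sqrt2\,\pi h<5h$.

### 2.2 Polynomial acceleration

As in [13, Section 4.3], let $\widehat P^{-1}=\mathcal P_m(X)A_{11}^{-1}$, where

$$\mathcal P_m(t)=1+\frac{1-T_m\big(\frac{\kappa_1+1-2t}{\kappa_1-1}\big)}{\cosh(mg(\kappa_1))-1}.$$

Since $\mathcal P_m(0)=0$, applying $\widehat P^{-1}$ takes $m$ fine steps. Let $\widehat B$ be the matrix (1.3) formed with $\widehat P$ and some positive definite $\widehat S$. Applying $\widehat B^{-1}$ costs $2m$, plus one solve with $\widehat S$.

The next lemma measures the effect of the inner error against $R$. An estimate of the same kind is used in [10] for Jacobi iterations on diagonally dominant blocks.

**Lemma 2.1** *Assume (1.2), and let $0<\tau<1$ and*

$$\delta\ \ge\ \frac{2\big(1+m^2/(\kappa_1-1)\big)}{\cosh(mg(\kappa_1))-1}.\tag{2.2}$$

*If $c'S_A\le\widehat S-\frac{\delta^2}{2\tau}R$ and $\widehat S+\frac{\delta^2}{2\tau}R\le c''S_A$, then*

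$$\min\Big(\frac{1-\tau}{1+\delta},\,c'\Big)A\ \le\ \widehat B\ \le\ \max(1+\tau,\,c'')\,A .$$

**Proof** Let $M=m^2/(\kappa_1-1)$ and $t\in[1,\kappa_1]$. On $[-1,1]$ one has $|T_m|\le1$ and $|T_m'|\le m^2$. Hence the numerator of $\mathcal P_m(t)-1$ lies between $0$ and

$$2\min\big(1,M(t-1)\big)\le2(1+M)\frac{t-1}t .$$

Therefore $0\le\mathcal P_m(t)-1\le\delta(t-1)/t$. This gives $(1+\delta)^{-1}A_{11}\le\widehat P\le A_{11}$, and also $(\mathcal P_m(t)-1)^2\le\frac{\delta^2}4(t-1)$.

Given $\mathbf v$, put $\psi=A_{11}^{-1}A_{12}\mathbf v_2$, $\mathbf a=\mathbf v_1+\psi$ and $\mathbf e=(\mathcal P_m(X)-I)\psi$. Then

$$\mathbf v^tA\mathbf v=\|\mathbf a\|_{A_{11}}^2+\mathbf v_2^tS_A\mathbf v_2,\qquad
\mathbf v^t\widehat B\mathbf v=\|\mathbf a+\mathbf e\|_{\widehat P}^2+\mathbf v_2^t\widehat S\mathbf v_2,$$

and

$$\|\mathbf e\|_{\widehat P}^2\le\|\mathbf e\|_{A_{11}}^2\le\tfrac{\delta^2}4\,\psi^tA_{11}(X-I)\psi=\tfrac{\delta^2}4\,\mathbf v_2^tR\mathbf v_2 .$$

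The result follows because, in the $\widehat P$ norm, $\big|\,\|\mathbf a+\mathbf e\|^2-\|\mathbf a\|^2\big|\le\tau\|\mathbf a\|^2+\frac2\tau\|\mathbf e\|^2$. ∎

If $\kappa_1\ge2$ and $y=m/\sqrt{\kappa_1}$, the right-hand side of (2.2) is at most $2(1+2y^2)/(\cosh2y-1)$. Any $\delta\in(0,1]$ is then obtained with

$$m=\mathcal O\big(\sqrt{\kappa_1}\,\ln(e/\delta)\big).\tag{2.3}$$

### 2.3 Reduction to an approximation problem

For the lower bounds, we label some coarse modes by a real parameter $z$. We then choose $P$ and $S$ so that every coarse vector produced by a method depends on $z$ through a polynomial of low degree. By convention, a polynomial of negative degree is zero.

**Lemma 2.2** *Let $Z\subset\mathbb R$ be finite, $0<\bar s<1$, $d>0$ and $L\ge0$. Let $x,p_0,\dots,p_L,t_0,\dots,t_L$ be functions on $Z$, and set $M_k=\sum_jp_jt_j^k$. Assume that*

*(a) $\kappa_2^{-1}\le x\le1$, $\ p_j\ge0$, $\ 1\le t_j\le\kappa_1$ and $M_0=1-\bar sx$;*

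*(b) for each $k\ge1$, $M_k$ agrees on $Z$ with a polynomial of degree at most $d(k+w)$;*

*(c) the numbers $\bar sx(z)$, $z\in Z$, are distinct eigenvalues of $A_{22}^{-1}S_A$, and $n_1-n_2\ge L|Z|$.*

*Then there are $P$ and $S$ that satisfy (1.2), and that satisfy (1.4) if $M_1-M_0\le(1-\xi)\bar sx$ on $Z$. Moreover, for each $N$ there is $\mathbf b\ne0$ such that every $\mathbf v$ obtainable at cost at most $N$ obeys*

$$\frac{\|\mathbf u-\mathbf v\|_A}{\|\mathbf u\|_A}\ \ge\ E:=\min_{\deg q\le d(N-w)}\ \max_{z\in Z}|1-x(z)q(z)| .\tag{2.4}$$

**Proof** Take an $A_{22}$-orthonormal basis of eigenvectors $\phi$ of $A_{22}^{-1}S_A$, and let $\phi_z$ be a basis vector with eigenvalue $\bar sx(z)$. Define $S$ by $S\phi_z=\bar sA_{22}\phi_z$, and by $S\phi=S_A\phi$ on the other basis vectors. Then $S_A\le S\le\kappa_2S_A$.

Give $\mathbb R^{n_1}$ the $A_{11}$ inner product $(\cdot,\cdot)$. Put $\psi_\phi=A_{11}^{-1}A_{12}\phi$ and $\psi_z=\psi_{\phi_z}$. One has

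$$(\psi_\phi,\psi_{\phi'})=\phi^t(A_{22}-S_A)\phi',\qquad(\chi,\psi_\phi)=\phi^tA_{21}\chi .$$

Thus the $\psi_\phi$ are orthogonal to one another and to $\ker A_{21}$, and $(\psi_z,\psi_z)=M_0(z)>0$.

Since $\dim\ker A_{21}\ge n_1-n_2$, we can complete each $\psi_z$ by $L$ vectors of $\ker A_{21}$ so as to obtain mutually orthogonal spaces $Y_z$ of dimension $L+1$. In $Y_z$ choose an orthonormal basis $\chi_{0z},\dots,\chi_{Lz}$ with $\psi_z=\sum_j\sqrt{p_j(z)}\,\chi_{jz}$. Let $X\chi_{jz}=t_j(z)\chi_{jz}$, and let $X$ be the identity on the orthogonal complement of the $Y_z$.

Then $P=A_{11}X^{-1}$ is symmetric and satisfies (1.2), and

$$P^{-1}A_{12}\phi_z=X\psi_z,\qquad S^{-1}A_{21}X^k\psi_z=\bar s^{-1}M_k(z)\phi_z .\tag{2.5}$$

The form $\phi^tR\phi'=(\psi_\phi,(X-I)\psi_{\phi'})$ is diagonal. Its entries are $M_1(z)-M_0(z)$ for $\phi_z$ and zero otherwise, which proves the assertion about (1.4).

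Let $\mathbf b_1=0$ and $\mathbf b_2=\sum_zb_zA_{22}\phi_z$. We claim that, after steps of total cost $n$,

- $U_2$ consists of vectors $\sum_zq(z)b_z\phi_z$ with $\deg q\le d(n-w)$;
- $U_1$ lies in the span of the vectors $\sum_zq(z)b_zX^k\psi_z$ with $k\ge1$ and $\deg q\le d(n-w-k)$.

This follows by induction from (2.5). A fine step increases $n$ by 1. It raises $k$ by 1 in the terms from $U_1$, and turns a vector of $U_2$ into a term with $k=1$. A coarse step increases $n$ by $w$. Here $S^{-1}\mathbf b_2$ has degree 0 and $S^{-1}A_{22}$ preserves degrees, while by (b) the terms from $U_1$ get degree at most $d(n-w-k)+d(k+w)=dn$.

We may therefore write $\mathbf v_2=\bar s^{-1}\sum_zq(z)b_z\phi_z$ with $\deg q\le d(N-w)$. Then

$$\|\mathbf u\|_A^2=\sum_z\frac{b_z^2}{\bar sx(z)},\qquad
\|\mathbf u-\mathbf v\|_A^2\ge\|\mathbf u_2-\mathbf v_2\|_{S_A}^2=\sum_z\frac{b_z^2}{\bar sx(z)}\big(1-x(z)q(z)\big)^2 .$$

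We may assume $E>0$. By duality, there are numbers $y_z$ with $\sum|y_z|=1$ such that $\sum y_z(1-x(z)q(z))=E$ for all $q$ of the allowed degree. With $b_z^2=\bar sx(z)|y_z|$, the Cauchy–Schwarz inequality gives (2.4). ∎

## 3 Standard approximate inverses

Here $A$ is the model matrix, and only (1.2) is assumed. Let $\mathcal N_h(\varepsilon)$ be the supremum of $N(A,P,S,\mathbf b;\varepsilon)$ over all such $P$, $S$ and all $\mathbf b$.

**Theorem 3.1** *Fix $\kappa_1>1$, $\kappa_2>1$ and $w$. If $h\to0$ and $\varepsilon\to0$ with $\ln\ln\varepsilon^{-1}=o(\ln h^{-1})$, then*

$$\mathcal N_h(\varepsilon)=(2+o(1))\,\frac{\ln h^{-1}\,\ln\varepsilon^{-1}}{g(\kappa_1)\,g(\kappa_2)} .$$

**Proof** We first prove the upper bound. One has $R\le(\kappa_1-1)A_{22}\le\kappa_1h^{-2}S_A$. Apply Lemma 2.1 with $\widehat S=S$, $\tau=1/\ln h^{-1}$ and $\delta=\tau h$. Condition (2.2) holds with $m=(1+o(1))\ln h^{-1}/g(\kappa_1)$, and $\frac{\delta^2}{2\tau}R\le\kappa_1\tau S_A$. Hence $\kappa(\widehat B^{-1}A)\le(1+o(1))\kappa_2$. It then suffices to perform $(1+o(1))\ln\varepsilon^{-1}/g(\kappa_2)$ iterations, each of cost $2m+w$.

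For the lower bound, let $k$ be the largest integer with $e^{-kg(\kappa_2)}>2\varepsilon$. Then $k=h^{-o(1)}$. Put

$$J=[\kappa_2^{-1},1],\qquad\sqrt{\bar s}=\frac{40hk^2}{|J|},\qquad x(z)=z,\qquad Z=J\cap\{s_\nu/\bar s\},$$

so that $\bar s=h^{2-o(1)}$.

The numbers $\sqrt{s_\nu/\bar s}$ have gaps of at most $|J|/(8k^2)$. Every point of $J$ is therefore within $|J|/(4k^2)$ of $Z$. If $F$ is a polynomial of degree at most $k$ with $F(0)=1$, the inequalities of Markov and Chebyshev give

$$\max_Z|F|\ \ge\ \tfrac12\max_J|F|\ \ge\ \tfrac12e^{-kg(\kappa_2)}\ >\ \varepsilon .\tag{3.1}$$

We now choose weights whose moments $M_1,\dots,M_L$ do not depend on $z$. Moment matching of this type is a known device in Krylov lower bounds (e.g. [5, Proposition 29]). Let

$$L=\lfloor\ln\bar s^{-1}/g(\kappa_1)\rfloor=(2+o(1))\ln h^{-1}/g(\kappa_1).$$

Let $t_0,\dots,t_L$ be the extreme points of $T_L$, mapped to $[1,\kappa_1]$, and let $\lambda_j$ be the values at 0 of the associated Lagrange polynomials. The $\lambda_j$ alternate in sign, and

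$$\sum_j\lambda_jF(t_j)=F(0)\quad(\deg F\le L),\qquad\Lambda:=\sum_j|\lambda_j|=\cosh(Lg(\kappa_1)).\tag{3.2}$$

Since $\Lambda\le\bar s^{-1}$, the weights

$$p_j(z)=|\lambda_j|/\Lambda-\bar sz\lambda_j$$

are nonnegative on $J$. By (3.2), $M_0=1-\bar sz$, the moments $M_1,\dots,M_L$ are constant, and the others are affine in $z$.

Thus (a) and (b) of Lemma 2.2 hold with $d=1/L$. Condition (c) holds for small $h$, because $|Z|\le h^{-1}$. Taking $N=(k-1)L$ in (2.4) and using (3.1), we obtain $\mathcal N_h(\varepsilon)>(k-1)L$. ∎

## 4 Complexity bounds

We now take (1.4) into account. Let $\mathcal N$ be the supremum of $N(A,P,S,\mathbf b;\varepsilon)$ over all $A$, $P$, $S$ of any size that satisfy (1.2) and (1.4), and over all $\mathbf b$.

**Theorem 4.1** *There are absolute constants $c_1,c_2>0$ such that, for all $\kappa_1,\kappa_2\ge2$, $\xi<1$, $0<\varepsilon\le10^{-2}$ and integers $w\ge1$,*

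$$c_1\ \le\ \frac{\mathcal N}{\sqrt{\kappa_2}\,(w+\sqrt{\kappa_1}\,\Phi)\ln\varepsilon^{-1}}\ \le\ c_2 ,$$

*where $\Phi$ is given by (1.5). The lower bound remains true when $A$ is required to be the model matrix, for any $h$ that is small enough in terms of the other parameters.*

### 4.1 Optimal methods

Let $W$ be a positive definite linear combination of $S$ and $S_P$. Multiplying by $S^{-1}W$ takes one fine and one coarse step. Hence, if $\kappa(S^{-1}W)\le\kappa$, a scaled Chebyshev iteration defines a matrix $\widehat S$ with

$$W\le\widehat S\le2W,$$

whose inverse is applied at cost $\mathcal O(w\sqrt\kappa)$. We use this $\widehat S$ in Lemma 2.1 with $\tau=\frac12$. Note also that

$$w\sqrt K\le w+\sqrt{\kappa_1}.\tag{4.1}$$

*The case $\xi\le1/K$.* Take

$$\delta^2=\min\Big(1,\frac K{1-\xi}\Big),\qquad W=(1+\delta^2)S-\delta^2S_P .\tag{4.2}$$

Then $\delta^2R\le KS_A$. Since $S-S_P=(S-S_A)+R$,

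$$S+\delta^2R\le W\le2S+\delta^2R .$$

Thus the negative multiple of $S_P$ absorbs the error term of Lemma 2.1. We obtain $S\le W\le(K+2)S$ and

$$\widehat S-\delta^2R\ge S_A,\qquad\widehat S+\delta^2R\le4S+3\delta^2R\le7\kappa_2S_A ,$$

so that $\frac14A\le\widehat B\le7\kappa_2A$.

In this case $\Phi\ge2^{-1/2}$ and $\ln(e/\delta)=\mathcal O(\Phi)$. By (2.3) and (4.1), one application of $\widehat B^{-1}$ costs $\mathcal O(w+\sqrt{\kappa_1}\Phi)$. As $\mathcal O(\sqrt{\kappa_2}\ln\varepsilon^{-1})$ iterations suffice, the upper bound follows.

*The case $\xi>1/K$.* Take

$$\delta=1,\qquad W=\frac2\xi\Big(S_P+\frac1{\kappa_2}S\Big).\tag{4.3}$$

Now $\kappa(S^{-1}W)\le\kappa_2+1$, $\ 2S_A\le W\le\frac4\xi S_A$ and $R\le S_A$. Lemma 2.1 gives $\frac14A\le\widehat B\le\frac9\xi A$. The total cost is therefore

$$\mathcal O\big(\xi^{-1/2}(\sqrt{\kappa_1}+w\sqrt{\kappa_2})\ln\varepsilon^{-1}\big).$$

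By $K\le\kappa_2$ and (4.1),

$$\frac{\sqrt{\kappa_1}+w\sqrt{\kappa_2}}{\sqrt\xi}\le\sqrt{\kappa_2}\;\frac{w+2\sqrt{\kappa_1}}{\sqrt{K\xi}} .$$

Since $K\xi>1$, this completes the proof of the upper bound.

### 4.2 A family of rational functions

We construct a function $x$ for Lemma 2.2 that is bounded by 1 on $[0,1]$ but vanishes very close to this interval. It is built from a Fejér polynomial and a Chebyshev–Markov rational function.

With $n=w+1$, define the polynomial $\ell$ of degree $w$ by

$$1-\ell(\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2 .$$

Then $1-\ell(z)=\prod_{i=1}^w(1-z/z_i)$, where $z_i=\sin^2(i\pi/n)$ and $\sum z_i^{-1}=(n^2-1)/3\ge w^2/3$. Hence $1-\ell\le e^{-w^2z/3}$ on $[0,z_1]$. On $[z_1,1]$ one has $1-\ell\le1/(n^2z)$ and $n^2z\ge4$. These facts give

$$\frac{w^2z}{3+w^2z}\le\ell(z)\le1\quad(0\le z\le1),\qquad\ell(z)\le\frac{w^2z}3\quad(z\le0).\tag{4.4}$$

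Next let $L\ge0$ and

$$r_j=\kappa_1^{-1/2}\Big(1+\frac{j-1}{3L}\Big),\qquad j=1,\dots,L .$$

Thus $\kappa_1^{-1/2}\le r_j<\frac43\kappa_1^{-1/2}<1$. The function $\omega=\sqrt{z/(z-1)}$ maps the complement of $[0,1]$ in the Riemann sphere conformally onto the right half-plane, and $\omega(\infty)=1$. Put

$$H=\prod_{j=1}^L\frac{r_j+\omega}{r_j-\omega},\qquad C=\frac{H+H^{-1}}2,\qquad x_0=\frac1{\kappa_2}+\frac\ell4,\qquad x=x_0+\frac{1-C}8 .$$

Being even in $\omega$, $C$ is a rational function of $z$. On $[0,1]$ one has $|H|=1$, and therefore $\kappa_2^{-1}\le x_0\le x\le1$. Moreover $x(1)>x(0)$, so $x$ is not constant on any interval.

**Lemma 4.2** *There is $\gamma>0$ such that, for every integer $N\ge0$ and every polynomial $q$ of degree at most $N-w$,*

$$\max_{[0,1]}|1-xq|\ge\tfrac1{10}e^{-N\gamma}.$$

*One has $\gamma\le7/(w\sqrt{\kappa_2})$ and, if $L\ge1$, also $\gamma\le6/(L\sqrt{\kappa_1\kappa_2})$.*

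**Proof** As $z$ decreases from 0, $\omega$ increases from 0. The function $x$ tends to $-\infty$ as $\omega\to r_1$, or as $z\to-\infty$ if $L=0$. It therefore vanishes earlier, at some point $z=-\sigma$ where $\omega=\omega_0$. Set

$$\gamma=2\operatorname{artanh}\omega_0=2\operatorname{arsinh}\sqrt\sigma,\qquad\theta=\ln H(-\sigma)=2\sum_j\operatorname{artanh}(\omega_0/r_j).$$

From $x(-\sigma)=0$ and (4.4),

$$\frac{w^2\sigma}{12}+\frac{\cosh\theta-1}8\le\frac1{\kappa_2}.$$

Hence $\gamma\le2\sqrt\sigma\le7/(w\sqrt{\kappa_2})$, $\ \theta\le4/\sqrt{\kappa_2}$ and $e^\theta\le10$. By convexity, $\operatorname{artanh}\omega_0\le r_j\operatorname{artanh}(\omega_0/r_j)$. Summing over $j$ gives $L\gamma\le\frac43\kappa_1^{-1/2}\theta$, which yields the second bound on $\gamma$.

The function $1-xq$ has at most simple poles where $\omega=r_j$, and a pole of order at most $N$ at infinity. Consequently

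$$(1-xq)\,H^{-1}\Big(\frac{1-\omega}{1+\omega}\Big)^N$$

is holomorphic outside $[0,1]$, infinity included. Its boundary modulus is $|1-xq|$, and its value at $-\sigma$ is $e^{-\theta-N\gamma}$. The maximum principle gives the result. ∎

We next realize $x$ by matrices that satisfy (1.4).

**Lemma 4.3** *Let $\varepsilon\le10^{-2}$, and assume that one of the following holds:*

*(i) $L=0$ and $\xi<1$;*

*(ii) $L=1$ and $\xi\le1/(1+3K)$;*

*(iii) $L\ge2$ and $1-\xi\ge3K\cdot44^{L-1}$.*

*Then, for the model matrix with $h$ small enough, there are $P$, $S$ satisfying (1.2) and (1.4), and a vector $\mathbf b$, such that $N(A,P,S,\mathbf b;\varepsilon)\ge\frac1{2\gamma}\ln\varepsilon^{-1}$.*

**Proof** For $j=1,\dots,L$ let

$$t_j(z)=1+(r_j^{-2}-1)z,\qquad f_j(z)=\frac{\omega^2}{\omega^2-r_j^2}=\frac z{r_j^2\,t_j(z)} .$$

On $[0,1]$ one has $1\le t_j\le\kappa_1$ and $0\le f_j\le1$. Comparing the residues at $\omega=r_j$ and the values at $\omega=0$ shows that

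$$1-C=2\sum_ja_jf_j,\qquad a_j=\prod_{i\ne j}\frac{r_i+r_j}{r_i-r_j}.$$

Each factor of $a_j$ is at most $8L/|i-j|$ in modulus. Hence, for $L\ge1$,

$$\sum_j|a_j|\le\sum_j\frac{(8L)^{L-1}}{(j-1)!\,(L-j)!}=\frac{(16L)^{L-1}}{(L-1)!}\le(16e)^{L-1}\le44^{L-1}.\tag{4.5}$$

There is a polynomial $\mu$ of degree at most $w$ such that

$$f_j\le\mu\le12Kx_0\quad\text{on }[0,1].\tag{4.6}$$

Indeed, if $K=\kappa_2$ we take $\mu=1$. Otherwise we take $\mu=3K\ell$, since by (4.4)

$$\frac{f_j}\ell\le\frac{3w^{-2}+z}{\kappa_1^{-1}+(1-\kappa_1^{-1})z}\le\max\Big(\frac{3\kappa_1}{w^2},2\Big)\le3K .$$

Define

$$\rho_j=\tfrac14a_jf_j\ \ \text{ if }a_j>0,\qquad\rho_j=\tfrac14|a_j|(\mu-f_j)\ \ \text{ if }a_j<0 .$$

The $\rho_j$ are nonnegative on $[0,1]$, and each $\rho_jt_j$ is a polynomial of degree at most $w+1$. Also, $x-\sum\rho_j$ is a polynomial of degree at most $w$. Furthermore,

$$\sum_j\rho_j\le(1-\xi)x\quad\text{on }[0,1].\tag{4.7}$$

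This is trivial in case (i), and follows from (4.5) and (4.6) in case (iii). In case (ii) one has $x=x_0+\rho_1$ and $\rho_1\le3Kx_0$, whence $\rho_1\le\frac{3K}{1+3K}x$.

For $z>0$, put $t_0=1$ and

$$p_j=\frac{\bar s\rho_j}{t_j-1}\quad(j\ge1),\qquad p_0=1-\bar sx-\sum_{j\ge1}p_j .$$

Then $M_0=1-\bar sx$, and $M_{k+1}-M_k=\bar s\sum_j\rho_jt_j^k$ for $k\ge0$. In particular, $M_1=1-\bar s(x-\sum\rho_j)$ has degree at most $w$. By induction, (b) of Lemma 2.2 holds with $d=1$. The condition for (1.4) in that lemma is exactly (4.7).

It remains to choose $\bar s$ and $Z$. Let $N$ be the largest integer below $\frac1{2\gamma}\ln\varepsilon^{-1}$, so that $\frac1{10}e^{-N\gamma}>\frac1{10}\sqrt\varepsilon\ge\varepsilon$. Divide $[0,1]$ into $D$ equal intervals. The functions $1-xq$ with $\deg q\le N-w$ lie in a finite dimensional space, whose unit ball in the maximum norm is equicontinuous. So, by Lemma 4.2, if $D$ is large enough then $E>\varepsilon$ in (2.4) for every set $Z$ that meets each of these intervals except the first.

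Fix such a $D$, and choose $\bar s\in(0,1)$ so small that $p_0\ge0$ on $[1/D,1]$. The function $\bar sx$ maps each interval onto a nondegenerate subinterval of $(0,1)$. For small $h$, each image contains at least $D$ of the eigenvalues (2.1). We can therefore pick one point $z$ in each interval except the first, in such a way that the $\bar sx(z)$ are distinct eigenvalues. Finally, $n_1-n_2\ge LD$ for small $h$, and Lemma 2.2 applies. ∎

### 4.3 Proof of the lower bound

All the examples below use the model matrix with $h$ small enough. Lemmas 4.2 and 4.3 with $L=0$ give, for every $\xi<1$,

$$\mathcal N\ge\tfrac1{14}w\sqrt{\kappa_2}\,\ln\varepsilon^{-1}.\tag{4.8}$$

We also have, for every $\xi<1$, the classical bound

$$\mathcal N\ge\frac{\ln\varepsilon^{-1}}{g(\kappa_1)}\ge\tfrac13\sqrt{\kappa_1}\,\ln\varepsilon^{-1}.\tag{4.9}$$

To see this, take the nodes $t_j$ of (3.2) with $L=N$, and $A_{11}$-orthonormal vectors $\chi_0,\dots,\chi_N$ in $\ker A_{21}$. Let $X\chi_j=t_j\chi_j$, with $X=I$ on the orthogonal complement, and let $S=S_A$. Then $R=0$. For $\mathbf u_1=\sum\sqrt{|\lambda_j|}\,\chi_j$ and $\mathbf u_2=0$, the space $U_2$ remains $\{0\}$. The error at cost $N$ is $F(X)\mathbf u_1$, with $\deg F\le N$ and $F(0)=1$. By (3.2) and the Cauchy–Schwarz inequality, its relative norm is at least $\Lambda^{-1}\ge e^{-Ng(\kappa_1)}$.

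In view of (4.8), it suffices to show that $\mathcal N\ge c\sqrt{\kappa_1\kappa_2}\,\Phi\ln\varepsilon^{-1}$ for an absolute constant $c>0$.

*If $\xi\le1/(1+3K)$*, take the largest $L\ge1$ allowed in Lemma 4.3. Then $1-\xi<3K\cdot44^L$, so that $\Phi\le\ln(e+3\cdot44^L)\le5L$. The two lemmas give $\mathcal N\ge\frac1{12}L\sqrt{\kappa_1\kappa_2}\ln\varepsilon^{-1}$, as required.

*If $\xi\ge\frac1{10}$*, then

$$\sqrt{\kappa_1\kappa_2}\,\Phi\le\sqrt{10\kappa_1\kappa_2/K}\le\sqrt{10}\,\max(\sqrt{\kappa_1},w\sqrt{\kappa_2}),$$

and (4.8), (4.9) suffice.

*If $1/(1+3K)<\xi<\frac1{10}$*, let $K'=(\xi^{-1}-1)/3$, which lies in $(3,K)$. When $K=\kappa_2$, we lower $\kappa_2$ to $K'$. Otherwise we lower $\kappa_1$ to $w^2(K'-1)$. This can only decrease $\mathcal N$. The new parameters $\kappa_1',\kappa_2'$ are at least 2, and the value of $K$ associated with them is $K'$. Since $\xi=1/(1+3K')$, Lemma 4.3 applies to them with $L=1$ and gives $\mathcal N\ge\frac1{12}\sqrt{\kappa_1'\kappa_2'}\ln\varepsilon^{-1}$. Finally,

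$$\kappa_1'\kappa_2'\ge\frac{2K'}{3K}\,\kappa_1\kappa_2\ge\frac{\kappa_1\kappa_2}{5K\xi}\ge\tfrac15\kappa_1\kappa_2\Phi^2 .$$

This completes the proof of Theorem 4.1. ∎

## 5 Consequences

### 5.1 Arbitrary deterministic algorithms

For $w=1$, the lower bound on $\mathcal N$ does not depend on the restriction to the spaces $U_1$ and $U_2$. We show this by a blockwise version of the usual rotation argument [12]. Consider a deterministic algorithm that knows $\mathbf b$, the block sizes and the parameters. Suppose that it accesses the matrices only through queries $\mathbf v\mapsto(A\mathbf v,P^{-1}\mathbf v_1,S^{-1}\mathbf v_2)$, where $\mathbf v$ is arbitrary.

**Proposition 5.1** *If such an algorithm reaches the tolerance $\varepsilon$ with at most $Q$ queries on all problems satisfying (1.2) and (1.4), then $2Q+2\ge\mathcal N$, where $w=1$.*

**Proof** Take any such problem, with matrix $\bar A$, right-hand side $\bar{\mathbf b}$ and solution $\bar{\mathbf u}$. A block diagonal congruence changes neither the assumptions nor $N$, so we may assume $P=I$ and $S=I$. Let $V=\operatorname{diag}(V_1,V_2)$, where $V_i:\mathbb R^{n_i}\to\mathbb R^{n_i+Q+1}$ is an isometry. The problem

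$$A=V\bar AV^t+I-VV^t,\qquad P=I,\qquad S=I,\qquad\mathbf b=V\bar{\mathbf b}$$

again satisfies (1.2) and (1.4).

We construct $V$ while the algorithm runs, defining it only on the current spaces $U_1\times U_2$ of the original problem. Two steps put $\bar{\mathbf b}$ in $U_1\times U_2$, and defining $V$ there fixes $\mathbf b$. At a query $\mathbf v$, we require that $V_i$ map the orthogonal complement of the current $U_i$ into $\mathbf v_i^\perp$. This determines $V^t\mathbf v\in U_1\times U_2$. Two more steps put $\bar AV^t\mathbf v$ in $U_1\times U_2$, and extending $V$ determines the answer.

We impose the same requirement at the output $\mathbf v$, and then complete $V$. The $Q+1$ extra dimensions make all these extensions possible. The vector $V^t\mathbf v$ has been obtained at cost at most $2Q+2$, and

$$\|\bar{\mathbf u}-V^t\mathbf v\|_{\bar A}\le\|\mathbf u-\mathbf v\|_A\le\varepsilon\|\bar{\mathbf u}\|_{\bar A}.\qquad∎$$

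Conversely, each step of a method requires at most two queries.

### 5.2 The role of the row-sum criterion

Table 1 displays Theorem 4.1 for $w=1$, in which case $K$ is of the order of $\min(\kappa_1,\kappa_2)$.

| range of $\xi$ | order of $\mathcal N/\ln\varepsilon^{-1}$ | method |
|---|---|---|
| $1/K<\xi<1$ | $(\sqrt{\kappa_1}+\sqrt{\kappa_2})/\sqrt\xi$ | (4.3) |
| $-K\le\xi\le1/K$ | $\sqrt{\kappa_1\kappa_2}$ | (4.2) |
| $\xi<-K$ | $\sqrt{\kappa_1\kappa_2}\,\ln(e\lvert\xi\rvert/K)$ | (4.2) |

Table 1: optimal worst-case cost for $\kappa_1,\kappa_2\ge2$, $\varepsilon\le10^{-2}$ and $w=1$

The values $\xi=0$ and $\xi=\frac12$ established in [13] differ only by a constant factor in the eigenvalue bounds of that paper. For large $K$, however, they lie in different rows of the table. The gain for $\xi>0$ comes from iterating on $S_P$, a matrix that has long served as a coarse operator (e.g. [1]). Formula (4.2) shows that $S_P$ remains useful when it is indefinite.

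With only (1.2), Theorem 3.1 shows that the simplest remedy is asymptotically the best one, including the constant. This remedy is to use (1.3) with a Chebyshev degree that grows like $\ln h^{-1}$. Its price is moderate. For the values $\kappa_1=1.25$ and $\kappa_2=2$ of the ILU experiment in [13], the leading term is about $0.63\log_2h^{-1}$ solves with $P$ per decimal digit.

Our lower bounds are worst-case statements over $P$ and $S$. They do not say that a particular ILU or MILU factorization is a worst case, and they do not apply to constructions that inspect the entries of $A$. They do show that a mesh independent cost cannot be guaranteed from (1.2) alone, so that some further property of $P$ or $S$, such as the row-sum criterion, is necessary.
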